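# Spectral heuristics for sign representation of Boolean functions: a worst-case bound with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold density of a Boolean function (BF) is the least number of monomials in a polynomial that has the sign of the function at every input. Sezener and Oztop estimate it with a heuristic that eliminates monomials in increasing order of spectral magnitude. This paper determines the exponent of the worst-case error of that heuristic. For every $\varepsilon>0$ and all large $n$, we construct an $n$-variable BF of threshold density $n^{O(1/\varepsilon)}$ on which the heuristic returns at least $2^{(1-\varepsilon)n}$ monomials, however ties are broken. The worst-case approximation ratio is thus $2^{n-o(n)}$. The lower bound holds for every sign-representation that uses only monomials with nonzero spectral coefficient, so it also gives the optimal exponent for the gap in a question of Saks. In addition, we show that with random tie-breaking the heuristic returns $\Omega(2^n/n^7)$ monomials on any given bent function, with overwhelming probability for large $n$. This includes bent functions for which $3^{n/2}$ monomials suffice.

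**Index terms** — Boolean Function, Polynomial Threshold Density, Sign-Representation, Fourier Support, Bent Function, Approximation Ratio

## 1 Introduction

A higher-order neuron computes the sign of a weighted sum of products of its inputs. The number of products it needs to realize a Boolean function (BF) is the threshold density of that function. Every BF of $n\ge 2$ variables has density at most $0.75\times 2^n$ (Oztop, 2006), but a particular BF may need far fewer terms, and one would like to find them.

The spectrum of the function is the usual guide in this search. Bruck and Smolensky (1992) sample monomials in proportion to their spectral magnitudes. O'Donnell and Servedio (2003) delete monomials from the exact polynomial. Sezener and Oztop (2015a) sort the monomials by spectral magnitude and eliminate them greedily by linear programming; a faster variant appears in Sezener and Oztop (2015b). On representatives of all the equivalence classes of 5-variable BFs, their heuristic comes within one monomial of the optimum.

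All of these methods discard the monomials whose spectral coefficient is zero. Saks (1993, Question 2.21) asked whether this can ever increase the number of terms needed. Oztop (2026) recently showed that it can, with functions that have density $n+2$ but need $n+3$ terms once those monomials are discarded. To our knowledge, no larger gap has been published.

In this study we show that the gap can be nearly as large as the number of all monomials. For each fixed $\varepsilon>0$, the number of terms can rise from a polynomial in $n$ to $2^{(1-\varepsilon)n}$ (Section 4). No rule for ordering the remaining monomials can repair this loss, and neither can an exhaustive search among them. We also study bent functions, which have no zero coefficients and for which Sezener and Oztop use a random elimination order. With overwhelming probability the output is then within a polynomial factor of $2^n$, whatever the density of the bent function is (Section 3).

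Both results rest on one observation. The classical lower bound on the number of terms is the reciprocal of the largest spectral magnitude (Bruck, 1990), which never exceeds $2^{n/2}$. The obstacle to a better bound is that a sign-representing polynomial may be concentrated on a few inputs. A polynomial that avoids a random-like set of monomials cannot be concentrated, and for such polynomials the classical bound is nearly squared.

## 2 Sign-representation and the elimination heuristic

This section fixes the notation, recalls the heuristic, and gives two lemmas on polynomials with missing monomials. Logarithms are in base 2.

### 2.1 Spectral and sign representation

We write inputs as vectors $x\in\mathbb F_2^n$ and let BFs take the values $\pm1$. The monomials are $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ for $\alpha\in\mathbb F_2^n$. Every real function $p$ on $\mathbb F_2^n$ is a polynomial
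$$p=\sum_\alpha\hat p(\alpha)\chi_\alpha,\qquad \hat p(\alpha)=\mathbb E[p\chi_\alpha].$$
We put $\operatorname{supp}\hat p=\{\alpha:\hat p(\alpha)\ne0\}$ and $\tau(p)=|\operatorname{supp}\hat p|$. Norms are averages: $\|p\|_1=\mathbb E|p|$ and $\|p\|_2=(\mathbb E\,p^2)^{1/2}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_\alpha|\hat p(\alpha)|\le\sqrt{\tau(p)}\,\|p\|_2. \tag{1}$$

The polynomial $p$ *sign-represents* $f$ if $f(x)p(x)>0$ for all $x$. The *threshold density* $\pi(f)$ is the least $\tau(p)$ over such $p$. The *spectral density* $\pi_{\rm spec}(f)$ is the least $\tau(p)$ over those that also satisfy $\operatorname{supp}\hat p\subseteq\operatorname{supp}\hat f$. Adding variables on which $f$ does not depend changes neither quantity.

### 2.2 The heuristic

Call a set $Z$ of monomials *eliminable* if some sign-representation of $f$ has zero coefficients on $Z$. The heuristic of Sezener and Oztop (2015a, Table 1) starts with $Z=\emptyset$ and scans the monomials in increasing order of $|\hat f(\alpha)|$. It adds a monomial to $Z$ whenever the enlarged set is eliminable. At the end it returns a sign-representation with zero coefficients on $Z$.

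**Lemma 2.1.** If an initial segment of the scanning order is eliminable, then the output has zero coefficients on that segment. In particular, the output has at least $\pi_{\rm spec}(f)$ monomials, however ties are broken.

**Proof.** Subsets of eliminable sets are eliminable, so every attempt within the segment succeeds. The monomials with $\hat f(\alpha)=0$ form an initial segment, and the choice $p=f$ shows that it is eliminable. ∎

### 2.3 Polynomials with missing monomials

We use the following theorem of Haviv and Regev (2017). Here $|\cdot|_1$ and $|\cdot|_2$ denote the unnormalized norms of a vector.

> Let $b\ge2$. For some $Q=O(bn\log^2b)$, form a matrix $M$ from $Q$ independent uniformly random rows of the orthogonal $2^n\times2^n$ Walsh–Hadamard matrix, scaled by $\sqrt{2^n/Q}$. With probability tending to 1 as $n\to\infty$, every vector $v$ with at most $b$ nonzero entries satisfies $\frac12|v|_2^2\le|Mv|_2^2\le\frac32|v|_2^2$.

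The next lemma follows by a standard argument (see Kashin & Temlyakov, 2007).

**Lemma 2.2.** There is a constant $C_0$ with the following property. Let $n$ be sufficiently large, let $2^{n/2}\le t\le2^n$, and let $Z$ be the set of values of $t$ independent uniform draws from $\mathbb F_2^n$. With probability at least $1/2$, every function $v$ with $\hat v=0$ on $Z$ satisfies
$$\|v\|_2^2\le C_0\,n^3\,\frac{2^n}{t}\,\|v\|_1^2 .$$

**Proof.** Take $b=\lfloor ct/n^3\rfloor$, with the constant $c>0$ small enough that $Q\le t$. Form $M$ from the first $Q$ draws, and assume it has the stated property. If $\hat v=0$ on $Z$, then $Mv=0$.

Write $v=v_0+v_1+\cdots$, where $v_0$ holds the $b$ entries of largest magnitude, $v_1$ the next $b$, and so on. Then $|v_j|_2\le|v_{j-1}|_1/\sqrt b$ for $j\ge1$, so $\sum_{j\ge1}|v_j|_2\le|v|_1/\sqrt b$. From $Mv_0=-\sum_{j\ge1}Mv_j$ we get $|v_0|_2\le\sqrt3\sum_{j\ge1}|v_j|_2$. Hence $|v|_2\le3|v|_1/\sqrt b$, that is, $\|v\|_2^2\le9(2^n/b)\|v\|_1^2$. ∎

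Inequalities of this type pass to tensor products. This fact is well known; Indyk and Szarek (2010) use it to save randomness, much as we do in Section 4.

**Lemma 2.3.** Let $V$ be a linear space of real functions on a finite set, with $\|v\|_2\le\Delta\|v\|_1$ for all $v\in V$. Then $\|v\|_2\le\Delta^t\|v\|_1$ for all $v\in V^{\otimes t}$.

**Proof.** Write the argument of $v$ as $(x_1,x')$. Apply the induction hypothesis in $x'$, then the triangle inequality, then the assumption in $x_1$:
$$\|v\|_2\le\Delta^{t-1}\big\|\mathbb E_{x'}|v(\cdot,x')|\big\|_2\le\Delta^{t-1}\,\mathbb E_{x'}\|v(\cdot,x')\|_2\le\Delta^t\|v\|_1.\qquad∎$$

## 3 The heuristic on bent functions

An $n$-variable BF is *bent* if $|\hat f(\alpha)|=2^{-n/2}$ for all $\alpha$. All monomials are then tied, and Sezener and Oztop (2015a, Section 5.5) scan them in random order. This case shows our argument in its simplest form.

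**Theorem 3.1.** There is a constant $c>0$ with the following property. Let $n$ be sufficiently large and let $f$ be any $n$-variable bent function. With a uniformly random scanning order, the heuristic returns at least $c\,2^n/n^7$ monomials with probability at least $1-2^{1-n^2}$.

**Proof.** Generate the order by listing the monomials as they first appear in a sequence of independent uniform draws. Put $t=\lfloor2^n/(8n^4)\rfloor$, and let $Z$ be the set of values of the first $n^2t$ draws. Then $Z$ is an initial segment of the order, and $|Z|\le2^n/(8n^2)$.

We first show that $Z$ is eliminable, by a deletion argument like that of O'Donnell and Servedio (2003). Given its size, $Z$ is uniformly distributed. For fixed $x$, the sum
$$f_Z(x)=\sum_{\alpha\in Z}\hat f(\alpha)\chi_\alpha(x)$$
has terms $\pm2^{-n/2}$, and its mean $2^{-n}|Z|f(x)$ is less than $1/2$ in magnitude. By Hoeffding's (1963) inequality for sampling without replacement, it deviates from the mean by $1/2$ or more with probability at most $2\exp(-2^n/(8|Z|))\le2e^{-n^2}$. So, except with probability $2^{n+1}e^{-n^2}\le2^{-n^2}$, we have $|f_Z|<1$ everywhere, and $f-f_Z$ sign-represents $f$. By Lemma 2.1, the output $p$ then satisfies $\hat p=0$ on $Z$.

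Next, split the draws into $n^2$ independent batches of size $t$. Except with probability $2^{-n^2}$, the conclusion of Lemma 2.2 holds for at least one batch, so $\|p\|_2^2=O(n^7)\|p\|_1^2$. On the other hand, (1) gives
$$\|p\|_1=\mathbb E[fp]=\sum_\alpha\hat f(\alpha)\hat p(\alpha)\le2^{-n/2}\sqrt{\tau(p)}\,\|p\|_2 .$$
Combining the two inequalities gives $\tau(p)=\Omega(2^n/n^7)$. ∎

Many bent functions have a much smaller density. The Maiorana–McFarland functions are $f(x,y)=(-1)^{x\cdot\sigma(y)+\gamma(y)}$, where $x,y\in\mathbb F_2^{n/2}$, $\sigma$ is a permutation, and $\gamma$ is an arbitrary function to $\mathbb F_2$. They include the Simple Bent function $(-1)^{x\cdot y}$.

**Corollary 3.1.** On any Maiorana–McFarland function, with probability $1-o(1)$, the best of $2^{n^2/2}$ runs in random order exceeds the threshold density by a factor $\Omega\big((4/3)^{n/2}/n^7\big)$.

**Proof.** By Theorem 3.1 and a union bound, it suffices to show $\pi(f)\le3^{n/2}$. We use the usual conversion of a decision list into a threshold function. Identify vectors with sets and take
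$$p(x,y)=\sum_S2^{n|S|}\,\mathbf 1[S\subseteq y]\,f(x,S).$$
The term $S=y$ outweighs all the others together, so $p$ sign-represents $f$. The term of $S$ has $2^{|S|}$ monomials, and $\sum_S2^{|S|}=3^{n/2}$. ∎

## 4 The worst case

We now turn to the main result, which does not depend on the scanning order.

**Theorem 4.1.** There is a constant $C$ with the following property. For all sufficiently large $n$ and every integer $\ell$ with $2\le\ell\le n^{1/3}$, some $n$-variable BF $f$ satisfies
$$\pi(f)\le n^{C\ell}\,2^{C\ell^2\log\ell}\qquad\text{and}\qquad\pi_{\rm spec}(f)\ge2^{\,n-Cn/\ell}.$$

In Section 3 the algorithm itself supplied the missing monomials. Here they must be exact zeros in the spectrum of a function of low density. We use zeros of two kinds. The first kind prevents concentration (Section 4.1). The second kind forces every representation to correlate with functions whose spectral coefficients are very small (Section 4.3).

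### 4.1 A building block with exact spectral zeros

Rather than asking one BF to have prescribed zero coefficients, we find several BFs whose coefficients agree on a prescribed set. The delicate requirement is that they must not all agree at any input.

**Lemma 4.1.** There is a constant $r_0\ge512$ with the following property. For $r\ge r_0$ and $a=\lceil3\log r\rceil$, there are a set $Z\subseteq\mathbb F_2^r$ and BFs $\varphi_z$ on $\mathbb F_2^r$, indexed by $z\in\mathbb F_2^a$, such that:

1. every function $v$ with $\hat v=0$ on $Z$ satisfies $\|v\|_2\le r^4\|v\|_1$;
2. for $\alpha\in Z$, the coefficient $\hat\varphi_z(\alpha)$ does not depend on $z$;
3. $|\hat\varphi_z(\alpha)|\le r2^{-r/2}$ for all $z$ and $\alpha$;
4. for every $w\in\mathbb F_2^r$, both signs occur among the values $\varphi_z(w)$.

The proof combines the idea behind partial colouring (Beck, 1981) with an amplification over sets that share one point, as in Abbe and Sandon (2023).

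**Proof.** Write $W=\mathbb F_2^r$, $R=2^r$ and $K=r+3$. For large $r$, Lemma 2.2 with $t=\lfloor R/r^4\rfloor$ gives a set $Z$ with property 1 and $|Z|\le R/r^4$.

Let $\varphi$ be a uniformly random BF on $W$. For $E\subseteq W$ put
$$X_E=\Big(\sum_{w\in E}\varphi(w)\chi_\alpha(w)\Big)_{\alpha\in Z}.$$
This vector takes at most $(R+1)^{|Z|}$ values, so its entropy is at most $H_0=R(r+1)/r^4$. For $w\in E$ define
$$b_E(w)=\Pr[\varphi(w)=1\mid X_E],\qquad\delta(E,w)=\Pr\big[b_E(w)\notin[\tfrac14,\tfrac34]\big].$$

*Step 1: $\delta$ is small on average.* The binary entropy of $1/4$ is below $5/6$, so the mutual information $I(\varphi(w);X_E)$ is at least $\delta(E,w)/6$. The values $\varphi(w)$ are independent, so these informations sum over $w\in E$ to at most $H_0$. Hence the average of $\delta(E,w)$ over pairs with $w\in E$ and $|E|=\lceil R/K\rceil$ is at most $6KH_0/R$.

Translating $E$, $w$ and $\varphi$ by a common vector only multiplies the entries of $X_E$ by fixed signs. So $\delta$ is invariant under translations, and the same bound holds for the average over $E$ when $w$ is fixed.

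*Step 2: $X_W$ leaves every value uncertain.* Fix $w$. Choose uniformly at random sets $E_1,\dots,E_K$ of size $\lceil R/K\rceil$ that contain $w$ and are otherwise disjoint. This is possible because $K(\lceil R/K\rceil-1)\le R-1$. The expectation of $\sum_i\delta(E_i,w)$ is at most $6K^2H_0/R$, which is at most $1/2$ for large $r$. We can therefore fix the sets so that $\delta(E_i,w)\le1/2$ for every $i$.

Let $B_i$ be the event $b_{E_i}(w)\notin[\frac14,\frac34]$, and let $B=\bigcap_iB_i$. Each $B_i$ depends only on the values of $\varphi$ on $E_i$, and is invariant under $\varphi\mapsto-\varphi$. So, given $\varphi(w)$, the events $B_i$ are independent and each has probability at most $1/2$. It follows that $\Pr[B]\le2^{-K}$.

The conditional probability $b_{E_i}(w)$ is unchanged if we also condition on the values of $\varphi$ outside $E_i$. Those values and $X_{E_i}$ together determine $X_W$. The tower rule therefore gives
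$$b_W(w)=\mathbb E\Big[\frac1K\sum_ib_{E_i}(w)\;\Big|\;X_W\Big].$$
Outside $B$, the average in brackets lies in $[\frac1{4K},1-\frac1{4K}]$. By Markov's inequality, $\Pr[B\mid X_W]\le1/2$ except with probability $2^{1-K}$. A union bound over $w$ now shows that, with probability at least $3/4$,
$$\frac1{8K}\le b_W(w)\le1-\frac1{8K}\qquad\text{for all }w\in W. \tag{2}$$

*Step 3: sampling.* Draw $X_W$, and then draw the $2^a\ge r^3$ functions $\varphi_z$ independently from the distribution of $\varphi$ given $X_W$. Property 2 holds by construction. Given (2), property 4 fails with probability at most $2R\exp(-r^3/(8K))$. Each $\varphi_z$ on its own is a uniformly random BF, so by Hoeffding's inequality property 3 fails with probability at most $2^{a+1}Re^{-r^2/2}$. Both bounds tend to zero as $r$ grows. Hence all four properties hold with positive probability. ∎

### 4.2 The function and a short representation

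Fix integers $r\ge r_0$, $k\ge2$ and $\ell\ge2$, and take $Z$ and $\varphi_z$ from Lemma 4.1. A *block* is a triple $(w,z,u)\in\mathbb F_2^r\times\mathbb F_2^a\times\mathbb F_2$. It has $m=r+a+1$ bits, and its value is
$$y(w,z,u)=(-1)^u\varphi_z(w).$$
The spectrum of $y$ is
$$\hat y(\alpha,\beta,0)=0,\qquad\hat y(\alpha,\beta,1)=\mathbb E_z\big[\chi_\beta(z)\hat\varphi_z(\alpha)\big]. \tag{3}$$
For a sequence $x=(x_1,\dots,x_k)$ of blocks, write $y_j=y(x_j)$. Let $h(x)=\frac12(k-\sum_jy_j)$ be the number of blocks with value $-1$.

Let $q$ be the least power of two greater than $k$, and fix distinct elements $\theta_0,\dots,\theta_k$ of the field $\mathbb F_q$. Put $L=8\ell+2$. The second argument of our function is a monic univariate polynomial $g$ of degree $L$ over $\mathbb F_q$. It is given by its $L$ lower coefficients, written in a basis of $\mathbb F_q$ over $\mathbb F_2$. Define
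$$f(x,g)=\begin{cases}-1&\text{if }g(\theta_{h(x)})=0,\\ +1&\text{otherwise.}\end{cases} \tag{4}$$
This is a BF of $km+L\log q$ variables.

**Lemma 4.2.** $\pi(f)\le q^L(k2^m)^{2L}$.

**Proof.** The function
$$p(x,g)=\prod_{i:\,g(\theta_i)=0}(h(x)-i)^2-\frac12$$
sign-represents $f$, where an empty product is 1. Since $g$ has at most $L$ roots, $p(\cdot,g)$ is a polynomial in $h$ of degree at most $2L$. The function $h$ has at most $k2^m$ monomials, including the constant one. So at most $(k2^m)^{2L}$ monomials in $x$ occur, over all $g$ together. There are $q^L$ monomials in the bits of $g$. ∎

### 4.3 Constraints imposed by the spectrum

In this subsection and the next, $p$ is any sign-representation of $f$ with $\operatorname{supp}\hat p\subseteq\operatorname{supp}\hat f$, and $s=\tau(p)$.

**Lemma 4.3.** There are real functions $\lambda_0,\dots,\lambda_k$ of $x$, each with at most $s$ monomials, that have the following properties.

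1. If $(\xi_1,\dots,\xi_k)\in\operatorname{supp}\hat\lambda_i$, then every $\xi_j$ lies in $\{0\}\cup\operatorname{supp}\hat y$.
2. Put $\Lambda(x)=\lambda_{h(x)}(x)$. For every $x$ and every $I\subseteq\{0,\dots,k\}\setminus\{h(x)\}$ with $|I|\le8\ell$,
$$\sum_{i\in I}|\lambda_i(x)|<\Lambda(x).$$

In particular, $\Lambda>0$ and $|\lambda_i|\le\Lambda$ everywhere.

**Proof.** With $e_i(x)=\mathbf 1[h(x)=i]$, we have
$$f(x,g)=1-2\sum_{i=0}^ke_i(x)\,\mathbf 1[g(\theta_i)=0].$$
Each map $g\mapsto g(\theta_i)$ is affine over $\mathbb F_2$. For uniform $g$, any set of at most $L$ of these values is independent and uniform. Hence each nonconstant monomial in $g$ that occurs in $f$ is a function of exactly one value $g(\theta_i)$, and it is multiplied only by monomials of $e_i$. The same must be true of $p$. Therefore
$$p(x,g)=p_*(x)+\sum_{i=0}^kp_i(x,g(\theta_i)),$$
where $\sum_{v\in\mathbb F_q}p_i(x,v)=0$, and every $p_i(\cdot,v)$ uses only monomials of $e_i$.

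Define $\lambda_i(x)=p_i(x,1)-p_i(x,0)$. Each of its monomials is the $x$-part of a monomial of $p$, so there are at most $s$ of them. Property 1 holds because $e_i$ is a multilinear polynomial in $y_1,\dots,y_k$.

For property 2, fix $x$ and let $j=h(x)$. Prescribe the values $g(\theta_i)=v_i$ for $i\in I\cup\{j\}$. These are at most $L-1$ conditions, so each other value $g(\theta_i)$ is still uniform. The conditional average of $p(x,g)$ is therefore
$$p_*(x)+\sum_{i\in I\cup\{j\}}p_i(x,v_i).$$
By (4), this number is positive if $v_j=1$ and negative if $v_j=0$. In the first case, choose each $v_i\in\{0,1\}$ with $i\in I$ to minimize $p_i(x,v_i)$. In the second case, choose it to maximize $p_i(x,v_i)$. Subtracting the second average from the first gives $\lambda_j(x)-\sum_{i\in I}|\lambda_i(x)|>0$. ∎

We next show that the $\lambda_i$ must correlate with products of almost all the $y_j$. As is common in lower bounds on degree (Aspnes, Beigel, Furst, & Rudich, 1994), the test functions are parity multiplied by a polynomial of low degree. Let $D$ be the least odd integer with $D\ge k/\ell$, and write $y_T=\prod_{j\in T}y_j$.

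**Lemma 4.4.** There are functions $G_i=\sum_{|T|\ge k-2D}c_{i,T}\,y_T$, for $0\le i\le k$, such that $\sum_T|c_{i,T}|\le2^{k/2}$ and
$$\sum_{i=0}^kG_i(x)\lambda_i(x)\ge\frac{\Lambda(x)}{k^2}\qquad\text{for all }x.$$

**Proof.** Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. Since $D$ is odd, $\mathcal T_D(\sin\vartheta)=\pm\sin D\vartheta$. It follows that $|\mathcal T_D(t)|\le\min(1,D|t|)$ on $[-1,1]$, and that
$$\kappa(t)=\Big(1-\frac{t^2}{k^2}\Big)\Big(\frac{\mathcal T_D(t/k)}{Dt/k}\Big)^2$$
is a polynomial of degree $2D$ with $\kappa(0)=1$. For integers $t$ with $1\le|t|\le k$,
$$0\le\kappa(t)\le(1-k^{-2})\min(1,\ell^2/t^2). \tag{5}$$

Put $G_i=(-1)^i\,y_1\cdots y_k\,\kappa(h-i)$. The last factor has degree at most $2D$ in the $y_j$, so only sets with $|T|\ge k-2D$ occur in $G_i$. Also $|G_i|\le1$ on $\{-1,1\}^k$, so (1) gives $\sum_T|c_{i,T}|\le2^{k/2}$.

Fix $x$ and let $j=h(x)$. Then $G_j(x)=1$, and $|G_i(x)|=\kappa(j-i)$ for $i\ne j$. By (5), the numbers $\kappa(j-i)/(1-k^{-2})$ for $i\ne j$ lie in $[0,1]$, and their sum is at most
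$$2\sum_{t\ge1}\min(1,\ell^2/t^2)\le4\ell.$$
They therefore form a convex combination of indicator vectors of sets of size at most $4\ell$. Property 2 of Lemma 4.3 gives
$$\sum_{i\ne j}|G_i(x)\lambda_i(x)|\le(1-k^{-2})\Lambda(x).$$
The term $i=j$ equals $\Lambda(x)$, and the lemma follows. ∎

### 4.4 The lower bound

By (3) and property 2 of Lemma 4.1, the coefficient $\hat y(\alpha,\beta,1)$ is zero when $\alpha\in Z$ and $\beta\ne0$. We have no such zeros when $\beta=0$. We remove that part of the spectrum by giving the inputs unequal weights. Let
$$\bar\varphi(w)=\mathbb E_z\varphi_z(w),\qquad\mu(w,z,u)=1-\bar\varphi(w)\varphi_z(w),\qquad\omega(x)=\prod_{j=1}^k\mu(x_j).$$
Property 4 of Lemma 4.1 gives $|\bar\varphi|\le1-2^{1-a}$. Since $2^a<2r^3$, we have
$$\mu\ge r^{-3}\ \text{ everywhere},\qquad\mathbb E\mu=1-\mathbb E\bar\varphi^2\le1. \tag{6}$$
As in the smooth dual arguments of Razborov and Sherstov (2010), it matters that no input gets too small a weight.

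**Lemma 4.5.** For every $i$ and every $T\subseteq\{1,\dots,k\}$,
$$\big|\mathbb E[\omega\,y_T\,\lambda_i]\big|\le\sqrt s\,\big(2r^72^{-r/2}\big)^{|T|}\,\mathbb E\Lambda .$$

**Proof.** Put $\nu=\mu y=(-1)^u(\varphi_z(w)-\bar\varphi(w))$ and $\Gamma=\{(\alpha,\beta,1):\beta\ne0\}$. The spectrum of $\nu$ agrees with that of $y$ on $\Gamma$ and is zero elsewhere. By (3) and property 3 of Lemma 4.1, $|\hat\nu|\le r2^{-r/2}$. Parseval's identity gives
$$\mathbb E[\omega\,y_T\,\lambda_i]=\sum_\xi\hat\lambda_i(\xi)\prod_{j\in T}\hat\nu(\xi_j)\prod_{j\notin T}\hat\mu(\xi_j).$$

In a nonzero term, $\xi_j\in\Gamma$ for $j\in T$. Moreover $\xi_j=0$ for $j\notin T$. Indeed, a nonzero $\xi_j$ lies in $\operatorname{supp}\hat y$ by Lemma 4.3, so it involves $u$, whereas $\mu$ does not depend on $u$.

Let $v$ be the part of $\lambda_i$ made of the monomials with $\xi_j\in\Gamma$ for $j\in T$ and $\xi_j=0$ for $j\notin T$. It has at most $s$ monomials. By (1) and (6),
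$$\big|\mathbb E[\omega\,y_T\,\lambda_i]\big|\le(r2^{-r/2})^{|T|}\sqrt s\,\|v\|_2. \tag{7}$$

Let $V$ be the span of the block monomials $(\alpha,\beta,1)$ with $\alpha\notin Z$. For each of the $2^{a+1}$ values of $(z,u)$, property 1 of Lemma 4.1 applies to the restriction of any $\psi\in V$. Hence
$$\|\psi\|_2\le r^4\Big(\mathbb E_{z,u}\|\psi(\cdot,z,u)\|_1^2\Big)^{1/2}\le r^4\,2^{(a+1)/2}\,\|\psi\|_1\le r^6\|\psi\|_1 .$$
Every element of $\Gamma\cap\operatorname{supp}\hat y$ has $\alpha\notin Z$. So $v$, viewed as a function of the blocks in $T$, belongs to $V^{\otimes|T|}$. Lemma 2.3 gives
$$\|v\|_2\le r^{6|T|}\|v\|_1. \tag{8}$$

Finally, $v$ is obtained from $\lambda_i$ by three kinds of operation. We average over each block outside $T$. In each block of $T$ we take the part that is odd in $u$, and then subtract the average over $z$. The first two operations do not increase $\|\cdot\|_1$, and the third at most doubles it. Thus
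$$\|v\|_1\le2^{|T|}\|\lambda_i\|_1\le2^{|T|}\,\mathbb E\Lambda. \tag{9}$$
The lemma follows from (7), (8) and (9). ∎

**Lemma 4.6.** $\pi_{\rm spec}(f)\ge2^{r(k-2D)}\,r^{-21k}$.

**Proof.** Multiply the inequality of Lemma 4.4 by $\omega$ and average over $x$. By (6), $\omega\ge r^{-3k}$. Also $2r^72^{-r/2}\le1$, because $r\ge512$. Lemma 4.5 then gives
$$\frac{r^{-3k}}{k^2}\,\mathbb E\Lambda\le\sum_{i,T}c_{i,T}\,\mathbb E[\omega\,y_T\,\lambda_i]\le(k+1)\,2^{k/2}\sqrt s\,\big(2r^72^{-r/2}\big)^{k-2D}\,\mathbb E\Lambda .$$
Dividing by $\mathbb E\Lambda>0$ and squaring, we obtain
$$s\ge\frac{2^{r(k-2D)}}{r^{20k}\,8^k\,k^4(k+1)^2}.$$
It remains to note that $8^kk^4(k+1)^2\le2^{9k}\le r^k$. ∎

### 4.5 Choosing the parameters

**Proof of Theorem 4.1.** Take
$$r=\max(r_0,\lceil\ell\log\ell\rceil),\qquad k=\Big\lfloor\frac{n-L\log(2n)}{m}\Big\rfloor .$$
For large $n$ we have $2\le k\le n$ and $q\le2n$. So the function (4) has at most $n$ variables, and we pad it to exactly $n$. By Lemma 4.2,
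$$\log\pi(f)\le L\log q+2L(\log k+m)=O(\ell\log n+\ell^2\log\ell).$$
By Lemma 4.6 and $D\le k/\ell+2$,
$$\log\pi_{\rm spec}(f)\ge km-k(a+1+21\log r)-\frac{2kr}{\ell}-4r .$$
Here $km\ge n-O(r+\ell\log n)$ and $kr\le n$. Our choice of $r$ gives $(\log r)/r=O(1/\ell)$, so the second and third terms are $O(n/\ell)$. Since $\ell\le n^{1/3}$, we also have $r+\ell\log n=O(n/\ell)$. Hence $\log\pi_{\rm spec}(f)\ge n-O(n/\ell)$. ∎

**Corollary 4.1.** For every fixed $0<\varepsilon<1$ and all large $n$, there is an $n$-variable BF $f$ with $\pi(f)\le n^{O(1/\varepsilon)}$ and $\pi_{\rm spec}(f)\ge2^{(1-\varepsilon)n}$. On this function the heuristic returns at least $2^{(1-\varepsilon)n}$ monomials, however ties are broken.

**Proof.** Take $\ell=\max(2,\lceil C/\varepsilon\rceil)$ in Theorem 4.1 and apply Lemma 2.1. ∎

**Remark.** For fixed $\varepsilon$, the block function $y$ is a fixed finite table. The functions in Corollary 4.1 can therefore be evaluated in time polynomial in $n$.

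**Corollary 4.2.** The maximum of $\pi_{\rm spec}(f)/\pi(f)$ over all $n$-variable BFs lies between $2^{\,n-O(n^{2/3}\log^{1/3}n)}$ and $2^n$. The same bounds hold for the worst-case approximation ratio of the heuristic, under any rule for breaking ties.

**Proof.** For the lower bound, take $\ell=\lfloor(n/\log n)^{1/3}\rfloor$ in Theorem 4.1 and apply Lemma 2.1. The upper bound holds because there are only $2^n$ monomials. ∎

## 5 Conclusion

We showed that a search confined to the monomials of nonzero spectral coefficient can miss the threshold density by a factor $2^{n-o(n)}$. The exponent is optimal. Thus the accuracy of the spectral heuristic in five dimensions has no counterpart in the worst case. Any algorithm with approximation ratio $2^{(1-\varepsilon)n}$, for a fixed $\varepsilon>0$, must sometimes output monomials that are uncorrelated with the function.

For bent functions, we showed that random elimination ends within a factor $O(n^7)$ of $2^n$ with overwhelming probability, even when the density is at most $3^{n/2}$. In high dimensions, a large output on a bent function is therefore not evidence that its density is large.

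These results are asymptotic and do not affect the values computed for $n\le6$. They also leave open the conjecture of Sezener and Oztop that a bent function attains the maximum threshold density in every even dimension. Another open question is whether $\pi_{\rm spec}(f)/\pi(f)$ can be as large as $2^n/n^{O(1)}$.
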